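\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mP}{\mathrm{P}}
\newcommand{\mQ}{\mathrm{Q}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\convW}{\xrightarrow{\;w\;}}

\title{Weak Limits for Empirical Optimal Transport:\\ Beyond Regularization and Continuous Costs}
\author{Claude}
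\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove central limit theorems for empirical transport costs, centered at their expectation, that need neither regularization nor continuity of the cost. The first concerns the optimal assignment of $n$ i.i.d.\ sources to $m\ge n$ i.i.d.\ targets under a measurable cost with values in $[0,1]$. Given $N=n+m$, for all but $O(\sqrt N)$ choices of $n$ the optimal value either has variance below a prescribed multiple of $N$ or is within a prescribed distance of a normal law. The bound is the same for all spaces, measures, costs and entropic parameters in $[0,1]$, and the order $\sqrt N$ is sharp. The second treats fixed measures and a fixed bounded measurable cost. We identify the almost sure limit of the empirical transport cost and obtain Gaussian fluctuations when the dual potentials are unique. The third is a central limit theorem for bipartite matching of uniform points in a cube of any dimension $d\ge2$ with cost $|x-y|^p$, $p>0$. It holds whenever $m/n$ has a limit in $(1,\infty)$, and also for $m=n$ if the cost is truncated at the interpoint scale. The first and third results rest on a normal approximation bound that involves only first moments of second-order differences. For transport problems these moments telescope.
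\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\Omega$ be a Polish space, $c\colon\Omega\times\Omega\to\R$ a Borel cost function and $\mP,\mQ$ probability measures on $\Omega$. For $\epsilon\ge0$ and $\theta\ge1$ consider the transport problem
\begin{equation}\label{eq:OT}
\rS_{\epsilon,\theta}(\mP,\mQ)=\inf\Big\{\int c\,d\pi+\epsilon\,\mathrm{KL}(\pi\mid\mP\otimes\mQ)\;:\;\pi_1=\mP,\ \pi_2\le\theta\,\mQ\Big\},
\end{equation}
where $\pi_1,\pi_2$ are the marginals of $\pi$ and the relative entropy is omitted if $\epsilon=0$. For $\theta=1$ this is the optimal transport cost \citep{Villani} or its entropic regularization \citep{Cuturi}. For $\theta>1$ part of the target may stay unused, which gives the partial, or trimmed, transport cost \citep{dBM}.

In statistics the measures are observed through independent i.i.d.\ samples $X_1,\dots,X_n\sim\mP$ and $Y_1,\dots,Y_m\sim\mQ$, with empirical measures $\mP_n$ and $\mQ_m$. We call the $X_i$ \emph{sources} and the $Y_j$ \emph{targets}. If $n\le m$ and every observation carries unit mass, one arrives at
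\begin{equation}\label{eq:A}
A_{n,m}=\min\Big\{\sum_{i,j}\big(c(X_i,Y_j)\gamma_{ij}+\epsilon\gamma_{ij}\log\gamma_{ij}\big)\;:\;\gamma\ge0,\ \sum_j\gamma_{ij}=1,\ \sum_i\gamma_{ij}\le1\Big\}.
\end{equation}
It satisfies $A_{n,m}=n\,\rS_{\epsilon,m/n}(\mP_n,\mQ_m)-\epsilon n\log m$. For $\epsilon=0$ it is the least cost of assigning the sources to distinct targets.

\citet{GH} showed that for $\theta=1$ and fixed $\epsilon>0$ the empirical cost is asymptotically normal as soon as $c$ is bounded and measurable. Their argument inverts the linearized optimality conditions, and the spectral gap bound behind it is lost as $\epsilon\to0$. The theory for $\epsilon=0$ is more restrictive in two ways. First, its general results assume a continuous cost, and Gaussian limits are obtained under uniqueness of the dual potentials. Second, like the regularized theory, it approximates the cost by sums of functions of single observations. Such an approximation is unavailable when the cost resolves individual sample points. This happens for sparse random graphs, for matching problems at the interpoint scale, and when the dimension grows with the sample size.

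In this work we show that boundedness of the cost already forces Gaussian fluctuations in \eqref{eq:A}, apart from a small set of sample sizes. To state the results, put $N=n+m$ and
\[
\sigma_{n,m}^2=\frac{\Var A_{n,m}}{N},\qquad
\delta_{n,m}=\sup_{t\in\R}\bigg|\P\Big(\frac{A_{n,m}-\E A_{n,m}}{\sqrt{\Var A_{n,m}}}\le t\Big)-\Phi(t)\bigg|,
\]
where $\Phi$ is the standard normal distribution function and $\delta_{n,m}=0$ if the variance vanishes. We also need the dual problem with almost everywhere constraints,
\begin{equation}\label{eq:dual}
\rD_\theta=\sup\Big\{\int f\,d\mP-\theta\int g\,d\mQ\;:\;g\ge0,\ f(x)-g(y)\le c(x,y)\ \ \mP\otimes\mQ\text{-a.e.}\Big\},
\end{equation}
where $f,g$ are bounded and measurable. Its maximizers are called \emph{potentials}. They are \emph{unique} if any two agree almost everywhere up to a common additive constant.

\begin{Theorem}\label{thm:main}
The following assertions hold.
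\begin{enumerate}
\item\label{it:uniform} There is a universal constant $\cK$ such that for all $\Omega,\mP,\mQ$, all measurable $c$ with values in $[0,1]$, all $\epsilon\in[0,1]$ and all $N\ge2$,
\begin{equation}\label{eq:main}
\sum_{\substack{n+m=N\\ 1\le n\le m}}\sigma_{n,m}^4\,\delta_{n,m}^5\le\cK\sqrt N .
\end{equation}
\item\label{it:fixed} Fix $\mP,\mQ$ and a bounded measurable $c$. Let $N\to\infty$ with $m/N\to\lambda\in(0,1)$, $0\le\epsilon_N\to0$ and $1\le\theta_N\to\theta<\infty$. Then $\rS_N:=\rS_{\epsilon_N,\theta_N}(\mP_n,\mQ_m)\to\rD_\theta$ almost surely, and potentials $(f,g)$ exist. If they are unique, which is the case for all but countably many $\theta$, then
\[
\sqrt{\frac{nm}{n+m}}\,\big(\rS_N-\E\rS_N\big)\convW\cN\big(0,\ \lambda\Var_{\mP}f+(1-\lambda)\theta^2\Var_{\mQ}g\big).
\]
\item\label{it:euclid} Let $\mP=\mQ$ be uniform on $[0,1]^d$ with $d\ge2$, let $\epsilon=0$, and let
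\[
c(x,y)=\min\big(N^{p/d}|x-y|^p,\tau\big),\qquad p>0,\quad\tau\in(0,\infty].
\]
Let $n\le m$ and $m/N\to\lambda\in[1/2,1)$, with $\lambda>1/2$ if $\tau=\infty$. Then $\Var A_{n,m}\asymp N$ and
\[
\frac{A_{n,m}-\E A_{n,m}}{\sqrt{\Var A_{n,m}}}\convW\cN(0,1).
\]
\end{enumerate}
\end{Theorem}

By \eqref{eq:main}, at most $\cK s^{-2}\eta^{-5}\sqrt N$ of the $\lfloor N/2\rfloor$ splits $N=n+m$ have both $\sigma_{n,m}^2\ge s$ and $\delta_{n,m}\ge\eta$. Nothing is assumed about potentials, and the space, the measures, the cost and $\epsilon$ may all change with $N$. The order $\sqrt N$ cannot be improved (Remark~\ref{rmk:sharp}). Assertions \ref{it:fixed} and \ref{it:euclid} describe two situations in which no exceptional sample sizes occur. For $\tau=\infty$, the last one says that the minimum of $\sum_i|X_i-Y_{\iota(i)}|^p$ over injections $\iota$ is asymptotically normal, with variance of order $N^{1-2p/d}$.

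Three limitations should be kept in mind. All limits are centered at the expectation, which in general cannot be avoided because the bias suffers from the curse of dimensionality \citep{MNW}. The bound \eqref{eq:main} does not locate the exceptional splits, and $n=m$ may be one of them. Finally, Euclidean matching with $n=m$ and an untruncated cost is not covered.

The proof of \eqref{eq:main} has two ingredients. The first is a general bound (Theorem~\ref{thm:normal}): a function of $N$ independent variables with bounded differences and variance of order $N$ is nearly normal once its second-order differences have mean absolute value $o(N^{-1/2})$. The second is that in a transport problem the interaction of two added points has a deterministic sign. Its mean absolute value is therefore a second difference of $\E A_{n,m}$ in the sample sizes, and these second differences have a bounded sum over all splits.

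\subsection{Summary of applications}
In Section~\ref{sec:applications} we show that a small random imbalance between two samples restores normality of the transport statistic whenever its variance is of order $N$. We then carry \eqref{eq:main} over to the matching number of arbitrary inhomogeneous bipartite random graphs. Last, we give a studentized limit under unique potentials, which applies to threshold costs such as those suggested by colocalization analysis.

\subsection{Related works}
For fixed $\epsilon>0$, \citet{MenaNW} proved a central limit theorem for the quadratic cost. \citet{RS} obtained parametric rates without using smoothness, and \citet{GH} derived the corresponding weak limits, centered at the population value. \citet{GNS} treat general convex regularizers, with finite-sample bounds for bounded costs and a central limit theorem for continuous ones. Their limit theorem also keeps $\epsilon$ fixed.

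For $\epsilon=0$, \citet{dBL} introduced the Efron--Stein linearization for the quadratic cost, and \citet{dBGL} extended it to strictly convex costs. Theorem~\ref{thm:main}.\ref{it:fixed} follows their strategy. What is new there is the convergence of empirical potentials in the absence of any modulus of continuity. Limits centered at the population value, which may be non-Gaussian, are known on finite spaces \citep{SM} and for continuous costs under Donsker conditions \citep{HKMS}. We refer to \citet{survey} for a survey.

For Euclidean bipartite matching the mean is well studied \citep{AKT,BB,GT,dBM}, and \citet{GoldmanH} describe the large-scale fluctuations of the displacement in dimensions two and three. We are not aware of an earlier central limit theorem for the cost in the setting of Theorem~\ref{thm:main}.\ref{it:euclid}. Central limit theorems for optimal matchings are known on sparse Erd\H{o}s--R\'enyi graphs \citep{Cao,GKSS} and on lattices with independent weights \citep{KR}. These proofs use the particular structure of the model.

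Normal approximation through second-order differences goes back to \citet{Chatterjee} and \citet{LPS}, and is usually applied by showing that the effect of a point stays local, as in \citet{PY}. Theorem~\ref{thm:normal} belongs to this family, but it is linear in the first absolute moments, which is what permits the telescoping. The sign of the interactions in the assignment problem is due to \citet{Shapley}. Using monotonicity to reduce all perturbations to a single one is in the spirit of \citet{BKS}. The stability statement of Section~\ref{sec:stability} is related to the asymptotic essential uniqueness of \citet{Aldous}, and its last step uses connectedness much as \citet{SHM} do for uniqueness of potentials.

\subsection{Notation}
The samples are initial segments of two independent i.i.d.\ sequences, and $c_{ij}=c(X_i,Y_j)$. We write $\mP f=\int f\,d\mP$ and $t_\pm=\max(\pm t,0)$. Constants $\cK$ may change from line to line. They are universal, except in the Euclidean setting, where they may depend on $d,p,\tau,\lambda$. The relation $a_N\asymp b_N$ means that the ratio is eventually bounded away from $0$ and $\infty$. For a function $F$ of independent variables $Z_1,\dots,Z_N$, let $F^{(i)}$ be its value when $Z_i$ is replaced by an independent copy $Z_i'$, and set $\Delta_iF=F-F^{(i)}$. Outside the Euclidean setting we assume $0\le c\le1$, which for bounded costs is a normalization.

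\section{Preliminaries}\label{sec:prelim}

This section collects the structural facts that we need. Their proofs are in Appendix~\ref{app:prelim}. We begin with the optimality conditions, writing $\varphi(r)=\epsilon(r\log r-r+1)$.

\begin{Proposition}\label{prop:opt}
Let $\epsilon\ge0$ and $\theta\ge1$. There are an optimal density $(\rho_{ij})$ with respect to $\mP_n\otimes\mQ_m$ and numbers $\hat f_i\in[0,2]$, $\hat g_j\in[0,1]$ such that, with $\ell_j=\frac1n\sum_i\rho_{ij}$,
\begin{gather}
\textstyle\frac1m\sum_j\rho_{ij}=1,\qquad \ell_j\le\theta,\qquad \hat g_j(\theta-\ell_j)=0,\label{eq:opt1}\\
c_{ij}r+\varphi(r)\ge(\hat f_i-\hat g_j)r+\epsilon(1-\rho_{ij})\quad\text{for all }r\ge0,\text{ with equality at }r=\rho_{ij},\label{eq:opt2}\\
\hat f_i-\hat g_j\le c_{ij}+\epsilon\rho_{ij}.\label{eq:opt3}
\end{gather}
In particular $\rS_{\epsilon,\theta}(\mP_n,\mQ_m)=\mP_n\hat f-\theta\mQ_m\hat g$. If $\epsilon>0$, then $\rho_{ij}=e^{(\hat f_i-\hat g_j-c_{ij})/\epsilon}$ and $\min_j\hat g_j=0$. The triple can be chosen measurably and equivariantly under permutations of either sample.
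\end{Proposition}

For finite index sets with $|I|\le|J|$, let $A(I,J)$ be the value of \eqref{eq:A} for the sources in $I$ and the targets in $J$. The next lemma says that points on the same side are substitutes and points on opposite sides are complements. For $\epsilon=0$ it is the theorem of \citet{Shapley}.

\begin{Lemma}\label{lem:super}
For any real costs and $\epsilon\ge0$, if $|I\cup I'|\le|J\cap J'|$, then
\[
A(I,J)+A(I',J')\le A(I\cup I',J\cap J')+A(I\cap I',J\cup J').
\]
\end{Lemma}

Put $a(n,m)=\E A_{n,m}$. The slope and the curvature of $a$ at constant total sample size are
\begin{equation}\label{eq:kappa}
s(n,m)=a(n,m)-a(n-1,m+1),\qquad \kappa_{n,m}=s(n,m-2)-s(n-1,m-1).
\end{equation}
Thus $\kappa_{n,m}=a(n,m-2)-2a(n-1,m-1)+a(n-2,m)$, which is defined for $2\le n\le m-2$.

\begin{Lemma}\label{lem:curv}
The curvature has the following properties.
\begin{enumerate}
\item For any bounded cost, $\epsilon\ge0$ and $2\le n\le m-2$, any two of the $N$ observations satisfy
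\[
\E|\Delta_i\Delta_jA_{n,m}|\le4\kappa_{n,m}.
\]
\item If $0\le c\le1$ and $1\le n\le m$, then $0\le A_{n,m}-A_{n-1,m+1}+\epsilon\log m\le3+\epsilon$.
\item If also $\epsilon\le1$, the sum of $\kappa_{n,m}$ over $n+m=N$, $2\le n\le m-2$, is at most $5$.
\end{enumerate}
\end{Lemma}

\section{Weak Limits}\label{sec:limits}

We state the results from which Theorem~\ref{thm:main} follows, and give the proofs at the end of the section.

\subsection{Normal approximation from first moments}

\begin{Theorem}\label{thm:normal}
Let $F$ be a function of $N$ independent random variables with $\sigma^2=\Var(F)/N>0$. Let $\delta$ be the Kolmogorov distance between the standardization of $F$ and $\cN(0,1)$, and put
\[
r=N^{-3/2}\sum_{i<j}\E|\Delta_i\Delta_jF| .
\]
\begin{enumerate}
\item If $|\Delta_iF|\le1$ for all $i$, then $\sigma^4\delta^5\le\cK(N^{-1}+r)$.
\item If $\E|\Delta_iF|^8\le1$ for all $i$, then $\sigma^4\delta^5\le\cK(N^{-1}+\sqrt r)$.
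\end{enumerate}
\end{Theorem}

\subsection{Arbitrary bounded costs}

\begin{Theorem}\label{thm:uniform}
If $0\le c\le1$, $\epsilon\ge0$ and $2\le n\le m-2$, then
\[
\sigma_{n,m}^4\delta_{n,m}^5\le\cK\big(N^{-1}+\sqrt N\,\kappa_{n,m}\big).
\]
\end{Theorem}

Normality at a prescribed split, including $n=m$, can thus be checked on expectations alone.

\begin{Corollary}\label{cor:window}
Let the space, the measures, the cost $0\le c\le1$ and $\epsilon\in[0,1]$ depend on $N$ in any way. Suppose that $n\le m$, that $n/N$ and $\sigma_{n,m}$ stay bounded away from zero, and that
\begin{equation}\label{eq:window}
s(n-1,m-1)-s(n-1-k,m-1+k)\to0\qquad\text{for }k=\lceil\sqrt N\rceil .
\end{equation}
Then $\delta_{n,m}\to0$.
\end{Corollary}

\begin{Remark}[Sharpness]\label{rmk:sharp}
Let $\mP=\mQ$ be uniform on $\{0,1\}$, $c=\one\{x\neq y\}$ and $\epsilon=0$. Then $A_{n,m}=(|B|-(m-n)/2)_+$ with $B=\sum_i(X_i-\frac12)-\sum_j(Y_j-\frac12)$. If $(m-n)/\sqrt N\to t\in[0,1]$, then $2A_{n,m}/\sqrt N$ converges in law, with all moments, to $(|Z|-t)_+$, where $Z\sim\cN(0,1)$. This limit is neither degenerate nor normal. Hence the sum in \eqref{eq:main} is at least a constant times $\sqrt N$ for large $N$.
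\end{Remark}

\subsection{Fixed measurable costs}

\begin{Theorem}\label{thm:fixed}
In the setting of Theorem~\ref{thm:main}.\ref{it:fixed}, potentials exist and, almost surely,
\[
\lim_{N\to\infty}\rS_N=\rD_\theta=\lim_{\epsilon\downarrow0}\rS_{\epsilon,\theta}(\mP,\mQ).
\]
The potentials are unique for all but countably many $\theta$. If they are unique, there are bounded random numbers $t$ such that $\mP_n|\hat f-f-t|+\mQ_m|\hat g-g-t|\to0$ almost surely, and
\[
N\Var\big(\rS_N-\mP_nf+\theta_N\mQ_mg\big)\to0 .
\]
\end{Theorem}

The proof is in Appendix~\ref{app:limits}. Together with the classical central limit theorem it gives Theorem~\ref{thm:main}.\ref{it:fixed}. For bounded continuous $c$, stability of optimal transport \citep[Theorem~5.20]{Villani} shows that $\rD_1$ is the optimal transport cost. For measurable $c$ it can be larger. If $c=\one\{x\ne y\}$ and $\mP=\mQ$ has no atoms, the transport cost is $0$ while $\rD_1=1$.

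\subsection{Euclidean matching}\label{subsec:euclid}

In the setting of Theorem~\ref{thm:main}.\ref{it:euclid} we rescale space, so that the points are uniform in a cube $C_N$ of volume $N$. For $n\le m$, the value $A_{n,m}$ is then the least cost of a partial matching in which an edge costs $|x-y|^p$ and an unmatched source costs $\tau$. We use this description from now on. We shall vary the sample sizes while keeping the cube, and call a sequence of sizes $n\le m$ \emph{admissible} if $n/N\to1-\lambda$ and $m/N\to\lambda$.

\begin{Theorem}\label{thm:stab}
Let $(n,m)$ be admissible and $1\le k=o(N)$.
\begin{enumerate}
\item The change of $A_{n,m}$ caused by deleting a given source or a given target is bounded in $L^q$ as $N\to\infty$, for every $q<\infty$.
\item With probability tending to one, the optimal matchings for the sizes $(n,m)$ and $(n-k,m+k)$ treat $X_1$ in the same way.
\item $s(n,m)-s(n-k,m+k)\to0$.
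\end{enumerate}
\end{Theorem}

This is proved in Section~\ref{sec:stability}. Its last assertion rules out exceptional splits.

\subsection{Proofs for weak limits}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
Let $\cF_j$ be generated by $Z_1,\dots,Z_j$. The variables $\xi_j=\E[\Delta_jF\mid\cF_j]$ are the martingale differences of $F$. Put $V=\sum_j\E[\xi_j^2\mid\cF_{j-1}]$, so that $\E V=\Var F$. The fourth-moment case of the inequality of \citet{HB} reads
\[
(\Var F)^2\,\delta^5\le\cK\Big(\sum_j\E\xi_j^4+\Var V\Big).
\]
In both cases $\sum_j\E\xi_j^4\le N$. By the Efron--Stein inequality, $\Var V\le\frac12\sum_i\E(\Delta_iV)^2$, and it remains to bound this sum.

Fix $i$ and let $\cG_j$ be generated by $\cF_j$ and $Z_i'$. For $j>i$ put $d_j=\xi_j-\xi_j^{(i)}$ and $w_j=\xi_j+\xi_j^{(i)}$. The terms of $V$ with $j\le i$ do not depend on $Z_i$, so
\begin{equation}\label{eq:DV}
\Delta_iV=\sum_{j>i}\E[w_jd_j\mid\cG_{j-1}].
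\end{equation}
We use two descriptions of the $d_j$. They are martingale differences of $\Delta_iF$ for the filtration $(\cG_j)$. They also satisfy $d_j=\E[\Delta_i\Delta_jF\mid\cG_j]$, whence
\[
\sum_{j>i}\E|d_j|\le\sqrt N\,r_i,\qquad r_i:=N^{-1/2}\sum_{j>i}\E|\Delta_i\Delta_jF|,\qquad \frac1N\sum_ir_i=r .
\]

Suppose that all first-order differences are bounded by one. Then $|w_j|\le2$. Put $e_j=\E[|d_j|\mid\cG_{j-1}]$. By the Cauchy--Schwarz inequality and orthogonality of martingale differences,
\[
\E\Big[\sum_{l\ge j}e_l\Bigm|\cG_{j-1}\Big]\le\sqrt N\,\E\Big[\sum_{l\ge j}d_l^2\Bigm|\cG_{j-1}\Big]^{1/2}\le\sqrt N\,\E\big[(\Delta_iF)^2\mid\cG_{j-1}\big]^{1/2}\le\sqrt N .
\]
As $e_j$ is $\cG_{j-1}$-measurable, \eqref{eq:DV} yields
\[
\E(\Delta_iV)^2\le8\,\E\sum_{j>i}e_j\sum_{l\ge j}e_l\le8\sqrt N\sum_{j>i}\E e_j\le8Nr_i .
\]
Thus $\Var V\le4N^2r$, which proves the first assertion.

For the second, put $U=|\Delta_iV|/\sqrt N$. The Cauchy--Schwarz inequality gives
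\[
U\le\Big(\frac1N\sum_{j>i}\E[w_j^2\mid\cG_{j-1}]\Big)^{1/2}\Big(\sum_{j>i}\E[d_j^2\mid\cG_{j-1}]\Big)^{1/2}.
\]
The first factor has $L^8$-norm at most $2$. The second is a conditional square function, so its $L^8$-norm is at most $\cK\|\Delta_iF\|_{L^8}$ \citep{Burkholder}. Hence $\E U^4\le\cK$. Splitting \eqref{eq:DV} according to whether $|w_j|\le T$, we also get
\[
\E U\le Tr_i+\Big(\frac1N\sum_{j>i}\E\big[w_j^2\one\{|w_j|>T\}\big]\Big)^{1/2}\Big(\sum_{j>i}\E d_j^2\Big)^{1/2}\le Tr_i+16T^{-3}.
\]
Optimizing in $T$ gives $\E U\le\cK r_i^{3/4}$. By H\"older's inequality, $\E U^2\le(\E U)^{2/3}(\E U^4)^{1/3}\le\cK\sqrt{r_i}$. Summing over $i$ and using concavity of the square root, we find $\Var V\le\cK N^2\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform} and Theorem~\ref{thm:main}.\ref{it:uniform}]
Replacing one observation changes the objective in \eqref{eq:A} by at most one for every feasible $\gamma$, so $|\Delta_iA_{n,m}|\le1$. Lemma~\ref{lem:curv}.1 gives $r\le2\sqrt N\kappa_{n,m}$, and Theorem~\ref{thm:uniform} follows from Theorem~\ref{thm:normal}.1. Now sum over the splits and apply Lemma~\ref{lem:curv}.3. At most two splits violate $2\le n\le m-2$, and each contributes at most one since $\sigma_{n,m}\le1$.
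\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
By \eqref{eq:kappa}, the difference in \eqref{eq:window} equals $\eta_N:=\sum_{j=1}^k\kappa_{n-j,m+j}$. Its terms are nonnegative. For large $N$ there is therefore an index $1\le j\le\max(1,\lceil\sqrt{N\eta_N}\rceil)$ with $\sqrt N\kappa_{n-j,m+j}\le\sqrt{\eta_N}$. In other words,
\begin{equation}\label{eq:shift}
j=o(\sqrt N)\qquad\text{and}\qquad\sqrt N\,\kappa_{n-j,m+j}\to0 .
\end{equation}
By Lemma~\ref{lem:curv}.2, the centered versions of $A_{n,m}$ and $A_{n-j,m+j}$ differ by at most $4j=o(\sqrt N)$. The claim follows from Theorem~\ref{thm:uniform} at $(n-j,m+j)$ and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}.\ref{it:euclid}]
Theorem~\ref{thm:stab}.3 gives \eqref{eq:window}, so we can choose $j$ as in \eqref{eq:shift}. The difference $A_{n,m}-A_{n-j,m+j}$ is a sum of $2j$ one-point changes, and by Theorem~\ref{thm:stab}.1 it is $o(\sqrt N)$ in $L^2$. We may thus assume that $n\le m-2$ and $\sqrt N\kappa_{n,m}\to0$. Each $\Delta_iA_{n,m}$ is a difference of two one-point changes and is bounded in $L^8$. In particular $\Var A_{n,m}\le\cK N$. By Theorem~\ref{thm:normal}.2 and Lemma~\ref{lem:curv}.1, it only remains to show that $\Var A_{n,m}\ge N/\cK$.

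Write $X=X_n$, $Y=Y_m$ and
\[
H=(A_{n,m-1}-A_{n-1,m-1})-(A_{n,m}-A_{n-1,m}).
\]
The proof of Lemma~\ref{lem:curv} shows that $H\ge0$ and $\E H\le\kappa_{n,m}\to0$. The probability that $Y$ is unused in the optimal matching for $(n-1,m)$ is bounded below. For $\tau=\infty$ it equals $1-(n-1)/m$, and for $\tau<\infty$ it suffices that no source lies within distance $\tau^{1/p}$ of $Y$. Fix $b>0$ so small that $(2b)^p\le\tau$ and that, with probability bounded below, $Y$ is unused and no other target lies within distance $3b$ of $Y$. This event is independent of $X$. If it occurs together with $E=\{|X-Y|\le b\}$, the first bracket in $H$ is at least $(2b)^p$ and the second is at most $b^p$. Hence $\E[H\one_E]\ge1/(\cK N)$.

Let $H^\circ=\E[H|X,Y]-\E[H|X]-\E[H|Y]+\E H$. Both $\P(E|X)$ and $\P(E|Y)$ are at most $\cK/N$, and $\E H\to0$. So $\E[H^\circ\one_E]\ge1/(\cK N)$ for large $N$, and the Cauchy--Schwarz inequality gives $\E(H^\circ)^2\ge1/(\cK N)$. Now $-H^\circ$ is the component of $A_{n,m}$ belonging to $(X_n,Y_m)$ in the Hoeffding decomposition. The $nm$ components of this type are orthogonal and identically distributed, so $\Var A_{n,m}\ge nm\,\E(H^\circ)^2\ge N/\cK$.
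\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Normality through a small imbalance}
Remark~\ref{rmk:sharp} shows that the balanced statistic $A_{n,n}$ need not be asymptotically normal. A fixed entropic penalty removes this defect for a fixed cost, but it changes the quantity being estimated. By \eqref{eq:main}, a vanishing imbalance has a similar effect, uniformly over all costs.

\begin{Corollary}
Let $0\le c\le1$ and $\epsilon\in[0,1]$. For $1\le J<n$,
\[
\frac1J\sum_{j=1}^J\sigma_{n-j,n+j}^4\,\delta_{n-j,n+j}^5\le\cK\frac{\sqrt n}{J}.
\]
\end{Corollary}

Take $\sqrt n\ll J\ll n$ and draw $j$ uniformly from $\{1,\dots,J\}$ before sampling. If the variances are of order $n$, then for all but a vanishing fraction of the draws $A_{n-j,n+j}$ is asymptotically normal. For $\epsilon=0$, Lemma~\ref{lem:curv}.2 shows that $A_{n-j,n+j}/n$ differs from the balanced empirical transport cost by at most $3J/n$.

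\subsection{Matchings in inhomogeneous random graphs}
Let $W\colon\Omega\times\Omega\to[0,1]$ be measurable, and join $X_i$ and $Y_j$ with probability $W(X_i,Y_j)$, independently given the points. Since $W$ may depend on $N$, this includes sparse bipartite Erd\H{o}s--R\'enyi graphs, block models and geometric graphs.

\begin{Corollary}
Inequality \eqref{eq:main} holds, with the same constant for every $W$, when $A_{n,m}$ is replaced by the size of a maximum matching.
\end{Corollary}

\begin{proof}
Attach to each source independent uniform variables $U_{i,1},\dots,U_{i,M}$ on $[0,1]$, and to each target an independent uniform label $L_j\in\{1,\dots,M\}$. Apply \eqref{eq:main} with $\epsilon=0$ to the cost $\one\{U_{i,L_j}>W(X_i,Y_j)\}$. Given that the labels are distinct, $n-A_{n,m}$ has the law of the matching number. Let $M\to\infty$. The quantity $\sigma^4\delta^5$ is a continuous function of a law on $\{0,\dots,n\}$, so the inequality passes to the limit.
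\end{proof}

\subsection{Threshold costs and colocalization}
Transport-based colocalization measures record how much mass moves over short distances \citep{KTM}. For the discontinuous cost $c=\one\{|x-y|>t\}$, the value $1-\rS_{0,1}(\mP_n,\mQ_m)$ is the largest mass that a coupling can move over distances at most $t$. Theorem~\ref{thm:fixed} applies to this cost. Since the empirical potentials are bounded and converge up to a constant, their variances converge too, and we obtain a pivotal limit.

\begin{Corollary}
In the setting of Theorem~\ref{thm:main}.\ref{it:fixed}, suppose that the potentials are unique and not both constant. Then
\[
\frac{\rS_N-\E\rS_N}{\big(n^{-1}\Var_{\mP_n}\hat f+m^{-1}\theta_N^2\Var_{\mQ_m}\hat g\big)^{1/2}}\convW\cN(0,1).
\]
\end{Corollary}

\section{Proof of Stability of Euclidean Matchings}\label{sec:stability}

We prove Theorem~\ref{thm:stab} in four steps.
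\begin{enumerate}
\item \emph{Moments of the dual variables.} A surplus of targets in most cells makes the level sets of the dual variables shrink geometrically.
\item \emph{Stability of the matching.} The two optimal matchings differ along few paths. A source far from the ends of such a path must nearly solve an equation, which is unlikely.
\item \emph{Stability of the cost of a source.} The change in this cost is continuous in the position of the source and essentially takes finitely many values locally. It is therefore almost constant, and the constant is zero.
\item \emph{Stability of the value of a target.} This reduces to the previous step.
\end{enumerate}

We work in the cube $C_N$ of Section~\ref{subsec:euclid}. For $y\ne y'$, the function $x\mapsto|x-y'|^p-|x-y|^p$ is real analytic and non-constant on the connected set $\R^d\setminus\{y,y'\}$. Its level sets are therefore null, as are those of $x\mapsto|x-y|^p$. It follows that almost surely every subconfiguration has a unique optimal matching, whenever it has one of finite cost.

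Let $M$ be the optimal matching for $(n,m)$. Linear programming duality provides $u_i\in[0,\tau]$ and $v_j\ge0$ with
\[
u_i-v_j\le|X_i-Y_j|^p,\qquad A_{n,m}=\sum_iu_i-\sum_jv_j .
\]
Equality holds on the edges of $M$, $u_i=\tau$ for unmatched sources, and $v_j=0$ for unused targets. By a theorem of \citet{Leonard}, the dual solution can be chosen so that, simultaneously for all $j$, $v_j$ is the increase of $A_{n,m}$ when $Y_j$ is deleted. We make this choice, which respects exchangeability. Let $z_i$ be the decrease of $A_{n,m}$ when $X_i$ is deleted. By weak duality, $0\le z_i\le u_i$.

\subsection*{Step 1 - Moments of the dual variables}
Each nonzero $v_j$ is at most the variable $u_i$ of its partner. For the first assertion it thus suffices to bound the moments of $u_1$, and we may assume $\tau=\infty$. Fix $1<\vartheta<\lambda/(1-\lambda)$ and an integer $r\ge1$. If $r\le N^{1/d}$, divide $C_N$ into congruent cubes with side in $[r,2r]$. Otherwise keep $C_N$ as a single cell. Within a cell all costs are at most $b=(2r\sqrt d)^p$.

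Call a cell bad if it contains fewer than $\vartheta$ times as many targets as sources, and let $B$ count the sources in bad cells. For large $N$, Chernoff's bound gives $\E B\le\cK Ne^{-r^d/\cK}$ for all $r$. In the case of a single cell we have $B=0$.

Put $\nu(t)=\#\{i:u_i>t\}$ and let $t\ge b$. If a cell contains a source with $u_i>t$, every target in it has $v_j>t-b\ge0$. Such a target is matched, and its partner has dual variable above $t-b$. Counting over the cells that are not bad, we get $\nu(t-b)\ge\vartheta(\nu(t)-B)$. After $r$ iterations,
\[
\nu(rb)\le\vartheta^{-r}n+\frac{\vartheta}{\vartheta-1}B .
\]
Hence $\P(u_1>r(2r\sqrt d)^p)\le\cK e^{-r/\cK}$, which proves the first assertion. The length of the edge at $X_1$ is at most $u_1^{1/p}$, so it has bounded moments as well.

\subsection*{Step 2 - Stability of the matching}
Let $M'$ be the optimal matching for $(n-k,m+k)$. Call the $k$ deleted sources and the $k$ added targets special. Every component of the symmetric difference $M\triangle M'$ contains a special point. Otherwise it could be switched in both matchings, with opposite changes of cost, contradicting uniqueness. A special point has degree at most one in $M\triangle M'$. So $M\triangle M'$ consists of at most $2k$ paths, whose interior points belong to both configurations.

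For an edge $(i,j)$ of $M'$ with $j\le m$, define its slack as $|X_i-Y_j|^p-u_i+v_j\ge0$, and let $\Sigma$ be the sum of these slacks. Let $I$ consist of the deleted sources and the sources that $M'$ matches to added targets, so $|I|\le2k$. Then
\[
A_{n,m}\ge A_{n-k,m+k}\ge\Sigma+\sum_{i\notin I}u_i-\sum_{j\le m}v_j=\Sigma+A_{n,m}-\sum_{i\in I}u_i .
\]
By the Cauchy--Schwarz inequality and Step 1,
\begin{equation}\label{eq:slack}
\E\Sigma\le\cK\sqrt{kN}=o(N).
\end{equation}

Label each path so that its source $x_t$ is matched to $y_{t-1}$ in $M$ and to $y_t$ in $M'$. In the interior of the path,
\[
e_t:=|x_t-y_t|^p-|x_t-y_{t-1}|^p=v(y_{t-1})-v(y_t)+\zeta_t,
\]
where $\zeta_t$ is the slack of $(x_t,y_t)$. For an integer $L\ge1$, call $x_t$ \emph{deep} if it is more than $2L$ edges away from both ends of its path. For a deep source, summation by parts gives
\begin{equation}\label{eq:Lambda}
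\Lambda(x_t):=\sum_{|r|<L}\Big(1-\frac{|r|}L\Big)e_{t+r}=\sum_r\psi_L(r)\,v(y_{t+r})+\sum_{|r|<L}\Big(1-\frac{|r|}L\Big)\zeta_{t+r},
\end{equation}
where $\psi_L=L^{-1}(\one_{\{-L,\dots,-1\}}-\one_{\{0,\dots,L-1\}})$. We show that for a suitable $L$ it is unlikely that $X_1$ is deep and $\Lambda(X_1)$ is large, and also unlikely that $X_1$ is deep and $\Lambda(X_1)$ is small.

For $0<|\omega|\le\pi$ the Fourier transform of $\psi_L$ satisfies
\[
|\hat\psi_L(\omega)|=\frac{2\sin^2(L\omega/2)}{L|\sin(\omega/2)|}\le\cK\min\Big(L|\omega|,\frac1{L|\omega|}\Big).
\]
The sum of $|\hat\psi_L|^2$ over all powers of two $L$ is therefore bounded. On each path, extend the sequence of dual variables of the interior targets by zero and apply Parseval's identity. It follows that the squares of the first term on the right of \eqref{eq:Lambda}, summed over all such $L$ and all deep sources, add up to at most $\cK\sum_jv_j^2$. Given $J$, there is thus a deterministic $L=L(N)\le2^J$ whose contribution has expectation at most $\cK N/J$. The second term in \eqref{eq:Lambda}, summed over the deep sources, is at most $L\Sigma$. By \eqref{eq:slack}, Markov's inequality and exchangeability of the first $n-k$ sources, for every $\eta>0$,
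\begin{equation}\label{eq:large}
\P\big(X_1\text{ is deep},\ |\Lambda(X_1)|>\eta\big)\le\frac{\cK}{J\eta^2}+o(1).
\end{equation}

Next suppose that $X_1$ is deep, with partners $Y_j$ in $M$ and $Y_{j'}$ in $M'$. The remaining edges of $M$ form the optimal matching without $X_1$ and $Y_j$, and similarly for $M'$. Consequently
\[
\Lambda(X_1)=|X_1-Y_{j'}|^p-|X_1-Y_j|^p-T_{jj'},
\]
where $T_{jj'}$ is a function of the points other than $X_1$. For $R>0$ put
\[
\chi_\eta(y)=\sup_{T\in\R}\Leb\big\{x:|x|\le R,\ \big||x-y|^p-|x|^p-T\big|\le\eta\big\}.
\]
Since the level sets are null, $\chi_\eta(y)\downarrow0$ as $\eta\downarrow0$ for each $y\ne0$. We integrate over $X_1$, sum over $j\ne j'$, and use Step 1 to discard edges longer than $R$. This gives
\begin{equation}\label{eq:small}
\P\big(X_1\text{ is deep},\ |\Lambda(X_1)|\le\eta\big)\le\frac{\cK}{R}+\cK\int_{|y|\le2R}\chi_\eta(y)\,dy .
\end{equation}

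Finally, at most $2k(2L+2)=o(N)$ sources lie on a path without being deep. Add \eqref{eq:large} and \eqref{eq:small}, and let $N\to\infty$, $J\to\infty$, $\eta\to0$ and $R\to\infty$, in this order. The probability that $X_1$ lies on a path tends to zero, which is the second assertion.

\subsection*{Step 3 - Stability of the cost of a source}
Remove $X_1$ from the configuration of size $(n,m)$. The cost of inserting a source at $x\in C_N$ is
\[
h(x)=\min\Big(\tau,\ \min_j\big(|x-Y_j|^p+w_j\big)\Big),
\]
where $w_j\ge0$ is the cost of deleting $Y_j$ from the reduced configuration. Define $h'$ and $w_j'$ in the same way for $(n-k,m+k)$. These objects are independent of $X_1$. We have $h(X_1)=z_1$, and Lemma~\ref{lem:super} gives $0\le h'\le h$. Put $D=h-h'$.

Let $G$ be the set of $x\in C_N$ at which a common option, either a target or staying unmatched, attains both minima. Step 2 says that $\E\Leb(C_N\setminus G)=o(N)$. Fix $R\ge1$ and let $B_R=\{x\in C_N:|x-X_1|\le R\}$. By independence, $\E\Leb(B_R\setminus G)\to0$. Hence, uniformly over $B_R$, every point is within distance $o_p(1)$ of $B_R\cap G$.

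Using the option that is optimal at $X_1$, we see that on $B_R$
\[
h'\le h\le\bar h:=(R+z_1^{1/p})^p+z_1=O_p(1).
\]
So only targets within distance $R+\bar h^{1/p}$ of $X_1$ can attain either minimum on $B_R$. This has two consequences. First, $D$ has a modulus of continuity on $B_R$ that depends only on $R$, $\bar h$ and $p$. Second, on $B_R\cap G$ it takes only $O_p(1)$ values, namely $0$ or $w_j-w_j'$ for one of these targets. The set $D(B_R)$ is thus covered by $O_p(1)$ intervals of length $o_p(1)$. It is itself an interval because $B_R$ is connected. Therefore
\begin{equation}\label{eq:osc}
\sup_{B_R}D-\inf_{B_R}D=o_p(1).
\end{equation}

We claim that $D$ has a zero in $B_R$ with probability tending to one as $N\to\infty$ and then $R\to\infty$. Seen from $X_1$, the other sources and the targets converge locally to Poisson processes with intensities $1-\lambda$ and $\lambda$. If $\tau<\infty$, a large ball contains with high probability a point at distance more than $\tau^{1/p}$ from all targets, and there $h=h'=\tau$. If $\tau=\infty$, then $\lambda>1/2$, so with high probability $B_R$ contains more targets than $B_{R+\sqrt R}$ contains sources. In the optimal matching without $X_1$, the expected number of targets in $B_R$ whose edge is longer than $\sqrt R$ tends to zero as $R\to\infty$, by Step 1 and independence. So with high probability some $Y_j\in B_R$ is unused. Then $w_j=0$ and $h(Y_j)=h'(Y_j)=0$. This proves the claim.

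Together with \eqref{eq:osc} we obtain $D(X_1)\to0$ in probability. Since $0\le D(X_1)\le u_1$, the convergence holds in every $L^q$. In particular, $\alpha(n,m):=a(n,m)-a(n-1,m)$ satisfies
\[
\alpha(n,m)-\alpha(n-k,m+k)=\E D(X_1)\to0 .
\]

\subsection*{Step 4 - Stability of the value of a target}
Inserting a target at $y$ lowers $A_{n,m}$ by $\max_i(z_i-|X_i-y|^p)_+$. The same formula holds for $(n-k,m+k)$ with numbers $z_i'\le z_i$, where we set $z_i'=0$ for $i>n-k$. The difference of the two gains lies between $0$ and $\sum_i(z_i-z_i')\one\{|X_i-y|^p\le z_i\}$. Averaging over $y\in C_N$, we find that $\beta(n,m):=a(n,m)-a(n,m+1)$ satisfies
\[
0\le\beta(n,m)-\beta(n-k,m+k)\le\cK\,\E\big[D(X_1)z_1^{d/p}\big]+\cK\frac kN\,\E z_1^{1+d/p}\to0 .
\]
Since $s(n,m)=\alpha(n,m)+\beta(n-1,m)$, the third assertion follows. \qed

\appendix

\section{Omitted proofs of Section~\ref{sec:prelim}}\label{app:prelim}

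\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\epsilon>0$. The constraints are affine and $\rho\equiv1$ is feasible, so Lagrange multipliers $\hat f_i\in\R$ and $\hat g_j\ge0$ exist. They give \eqref{eq:opt1} and the exponential formula, from which \eqref{eq:opt2} and \eqref{eq:opt3} follow. If $\theta>1$, some $\ell_j$ is less than $\theta$, so $\min\hat g=0$. If $\theta=1$, we achieve this by a common shift of $\hat f$ and $\hat g$. The triple is then unique.

Let $\hat g_{j_0}=0$. If $\hat g_j>1$, then $\rho_{ij}<\rho_{ij_0}$ for all $i$, so $\ell_j<\theta$, contradicting \eqref{eq:opt1}. Thus $\hat g_j\le1$, and $\hat f_i=-\epsilon\log(\frac1m\sum_je^{-(c_{ij}+\hat g_j)/\epsilon})\in[0,2]$. Summing the equality in \eqref{eq:opt2} gives the formula for the value.

For $\epsilon=0$, a subsequential limit as $\epsilon\downarrow0$ has the required properties. The set of all such triples is a product of compact convex sets of primal and dual optimizers. We select its element of least Euclidean norm.
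\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
We use the lattice argument of \citet{Topkis}. By continuity we may assume $\epsilon>0$. Duality gives
\begin{equation}\label{eq:dualA}
A(I,J)=\sup_{u,\ v\ge0}\Big\{\sum_{i\in I}u_i-\sum_{j\in J}v_j-\epsilon\sum_{i,j}e^{(u_i-v_j-c_{ij})/\epsilon-1}\Big\},
\end{equation}
with $u$ real. The last sum may be taken over any fixed finite index sets containing $I$ and $J$, because we can send $u_i\to-\infty$ for $i\notin I$ and $v_j\to\infty$ for $j\notin J$.

Given $(u,v)$ for $(I,J)$ and $(u',v')$ for $(I',J')$, use their coordinatewise maximum for $(I\cup I',J\cap J')$ and their minimum for $(I\cap I',J\cup J')$. Coordinate by coordinate, the sum of the linear terms does not decrease. The sum of the exponential terms does not increase, since for convex $\psi$ and real numbers $u,u',v,v'$,
\[
\psi(u\vee u'-v\vee v')+\psi(u\wedge u'-v\wedge v')\le\psi(u-v)+\psi(u'-v').\qedhere
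\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:curv}]
Fix two observations $Z_i,Z_j$. Let $A^{-i}$, $A^{-j}$ and $A^{-ij}$ be the values after deleting one or both of them, and put $H=A_{n,m}-A^{-i}-A^{-j}+A^{-ij}$. The last three terms are annihilated by $\Delta_i\Delta_j$, so $\E|\Delta_i\Delta_jA_{n,m}|\le4\E|H|$. By Lemma~\ref{lem:super}, $H\ge0$ for two sources or two targets, and $H\le0$ for a source and a target. In these three cases $\E|H|$ therefore equals
\begin{align*}
h_{xx}&=a(n,m)-2a(n-1,m)+a(n-2,m),\\
h_{yy}&=a(n,m)-2a(n,m-1)+a(n,m-2),\\
h_{xy}&=a(n-1,m)+a(n,m-1)-a(n,m)-a(n-1,m-1).
\end{align*}
All three are nonnegative and $h_{xx}+2h_{xy}+h_{yy}=\kappa_{n,m}$. This proves the first assertion.

For the second we may assume $\epsilon>0$. Each row contributes at least $-\epsilon\log m$ to \eqref{eq:A}, so deleting row $n$ from an optimal plan gives the lower bound. For the upper bound, apply Proposition~\ref{prop:opt} with $\theta=m/n$. The choice $u_i=\hat f_i+\epsilon-\epsilon\log m$, $v_j=\hat g_j$ attains \eqref{eq:dualA} for $A_{n,m}$. Dropping source $n$ changes the dual objective by $\epsilon-u_n$. Now add target $m+1$ with $v_{m+1}=1$. Its exponential terms are dominated by those of a target with $v_j=0$, so they sum to at most one, and the objective drops by at most $1+\epsilon$. Hence
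\[
A_{n,m}-A_{n-1,m+1}\le u_n+1\le3+\epsilon-\epsilon\log m .
\]

The sum in the third assertion is empty unless $N\ge6$. In that case it telescopes to $s(n_*,N-2-n_*)-s(1,N-3)$, where $n_*=\lfloor(N-2)/2\rfloor$. By the second assertion, this is at most $3+\epsilon+\epsilon\log2\le5$.
\end{proof}

\section{Omitted proofs of Section~\ref{sec:limits}}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $(\rho,\hat f,\hat g)$ be as in Proposition~\ref{prop:opt} for $(\epsilon_N,\theta_N)$. Fix a countable algebra $\mathcal A$ that generates the Borel sets. For each bounded measurable $h$, McDiarmid's inequality and the Borel--Cantelli lemma give $(\mP_n\otimes\mQ_m)h\to(\mP\otimes\mQ)h$ almost surely. We use this for countably many deterministic $h$, and argue on the event where all these limits hold.

\emph{Step 1 - Law of large numbers.} Every subsequence has a further subsequence along which $\mP_n(\hat f\one_E)$ and $\mQ_m(\hat g\one_E)$ converge for all $E\in\mathcal A$. The limits are additive and dominated by $2\mP$ and $\mQ$. They thus have densities $f_\infty\in[0,2]$ and $g_\infty\in[0,1]$, which we call a weak limit. Integrating \eqref{eq:opt3} over rectangles with sides in $\mathcal A$ shows that $(f_\infty,g_\infty)$ is feasible in \eqref{eq:dual}. Along the subsequence, therefore,
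\[
\rS_N\to\mP f_\infty-\theta\mQ g_\infty\le\rD_\theta .
\]
Conversely, a fixed feasible pair $(f,g)$ almost surely satisfies its constraint at all $(X_i,Y_j)$, so $\rS_N\ge\mP_nf-\theta_N\mQ_mg$. Taking a maximizing sequence gives $\liminf\rS_N\ge\rD_\theta$. Hence $\rS_N\to\rD_\theta$, and every weak limit is a pair of potentials.

Apply this with $\epsilon_N=0$ and $\theta_N=\theta$, and consider $\xi(x,y)=\E[\rho_{11}\mid X_1=x,Y_1=y]$ for one large $N$. For each $\eta>0$ we obtain a function $\xi$ and a constant $k$ with $0\le\xi\le k$ such that, almost everywhere,
\begin{equation}\label{eq:xi}
\int\xi(x,\cdot)\,d\mQ=1,\qquad \ell(y):=\int\xi(\cdot,y)\,d\mP\le\theta,\qquad\int c\,\xi\,d(\mP\otimes\mQ)\le\rD_\theta+\eta .
\end{equation}
It follows that $\limsup_{\epsilon\downarrow0}\rS_{\epsilon,\theta}(\mP,\mQ)\le\rD_\theta$. The reverse inequality is weak duality, since plans of finite entropy are absolutely continuous.

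\emph{Step 2 - Uniqueness for all but countably many $\theta$.} The function $\theta\mapsto\rD_\theta$ is convex, and $-\mQ g$ is a subgradient for every pair of potentials. At a point of differentiability $\theta>1$, all pairs therefore share the values of $\mQ g$ and $\mP f$. The pointwise maximum and minimum of two pairs are feasible and their objectives add up to $2\rD_\theta$, so both are potentials. They are ordered and have equal integrals, so they coincide almost everywhere.

\emph{Step 3 - Strong convergence of the potentials.} Assume from now on that $(f,g)$ is unique. For $\theta>1$ an additive constant changes the objective, so there is no freedom left, and we put $t=0$. For $\theta=1$ we put $t=\mP_n(\hat f-f)$. The errors
\[
F_i=\hat f_i-f(X_i)-t,\qquad G_j=\hat g_j-g(Y_j)-t
\]
are bounded by a constant $b$. By Step 1, $\mP_n(F\one_E)\to0$ and $\mQ_m(G\one_E)\to0$ for all $E\in\mathcal A$.

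Take $\xi$ from \eqref{eq:xi} and set $\zeta(x,y)=c(x,y)-f(x)+g(y)$, which is nonnegative almost everywhere. The last inequality in \eqref{eq:xi} can be written as
\[
\int\zeta\xi\,d(\mP\otimes\mQ)+\int(\theta-\ell)g\,d\mQ\le\eta .
\]
Inequality \eqref{eq:opt3} becomes $F_i-G_j\le\zeta_{ij}+\epsilon_N\rho_{ij}$. Multiply it by $\xi_{ij}$ and average over $j$, respectively over $i$. In the second case also use
\[
-(\theta-\ell(Y_j))G_j\le(\theta-\ell(Y_j))g(Y_j),
\]
which holds because either $\ell=\theta=1$, or $t=0$ and $\hat g_j\ge0$. The result is
\begin{equation}\label{eq:onesided}
(F_i)_+\le\Big|\frac1m\sum_j\xi_{ij}G_j\Big|+e_i,\qquad(G_j)_-\le\Big|\frac1n\sum_i\xi_{ij}F_i\Big|+\tilde e_j,
\end{equation}
with the nonnegative error terms
\begin{align*}
e_i&=\frac1m\sum_j\xi_{ij}\zeta_{ij}+b\Big|\frac1m\sum_j\xi_{ij}-1\Big|+k\epsilon_N,\\
\tilde e_j&=\frac1n\sum_i\xi_{ij}\zeta_{ij}+(\theta-\ell(Y_j))g(Y_j)+b\Big|\frac1n\sum_i\xi_{ij}-\ell(Y_j)\Big|+k\epsilon_N\theta_N .
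\end{align*}
By Hoeffding's inequality and a union bound, the terms with factor $b$ tend to zero uniformly, almost surely. So $\mP_ne$ and $\mQ_m\tilde e$ have upper limit at most $\eta$, almost surely and in mean.

The averages over $i$ and $j$ of the first terms in \eqref{eq:onesided} tend to zero. This is immediate when $\xi$ is a linear combination of indicators of rectangles with sides in $\mathcal A$, and it follows in general by approximating $\xi$ in $L^1(\mP\otimes\mQ)$. As $\eta$ is arbitrary, $\mP_nF_+\to0$ and $\mQ_mG_-\to0$. Since also $\mP_nF\to0$ and $\mQ_mG\to0$, we conclude that $\mP_n|F|+\mQ_m|G|\to0$, almost surely and in mean.

\emph{Step 4 - Linearization.} Put $R=\rS_N-\mP_nf+\theta_N\mQ_mg$. Replace $X_1$ by an independent copy, and mark the resulting quantities with a prime. In the identity $nm\rS_N=\sum_{i,j}(c_{ij}\rho_{ij}+\varphi(\rho_{ij}))$, apply the primed inequality \eqref{eq:opt2} for $i\ne1$ and the unprimed equality for $i=1$. With \eqref{eq:opt1} this gives
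\[
n(\rS_N-\rS_N')\ge\hat f_1-\hat f_1'+\frac1m\sum_j(\hat g_j'-\hat g_j)\rho_{1j}.
\]
The constants $t$ and $t'$ cancel, so
\[
n(R-R')_-\le|F_1|+|F_1'|+\frac1m\sum_j\big(|G_j|+(G_j')_-\big)\rho_{1j}.
\]
By \eqref{eq:onesided}, $(G_j')_-\le k\,\mP_n'|F'|+\tilde e_j+O(1/n)$, because $\tilde e_j$ changes by $O(1/n)$ under the replacement. By exchangeability,
\[
\E\frac1m\sum_j(|G_j|+\tilde e_j)\rho_{1j}=\E\frac1m\sum_j(|G_j|+\tilde e_j)\ell_j\le\theta\eta+o(1).
\]
Since $\eta$ is arbitrary, $n\E(R-R')_-\to0$. The variable $n(R-R')$ is bounded and has a symmetric law, so it tends to zero in $L^2$.

If instead $Y_1$ is replaced, the same use of \eqref{eq:opt2} gives
\[
m(\rS_N-\rS_N')\ge\theta_N(\hat g_1'-\hat g_1)+\frac1n\sum_i(\hat f_i-\hat f_i')\rho_{i1}-\epsilon_N\theta_N,
\]
and hence
\[
m(R-R')_-\le\theta_N\big(|G_1|+|G_1'|+\epsilon_N\big)+(\theta_N-\ell_1)|t-t'|+\frac1n\sum_i\big(|F_i|+(F_i')_+\big)\rho_{i1}.
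\]
The middle term vanishes if $\theta>1$. If $\theta=1$, its mean tends to zero because $\E\ell_1=1$. The last term is treated as before, now with the first inequality in \eqref{eq:onesided}. So $m(R-R')\to0$ in $L^2$. The Efron--Stein inequality gives $\Var R=o(1/n+1/m)$, which completes the proof.
\end{proof}

\end{document}
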